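# Optimal Quantum Algorithms for Large-scale Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the optimal feedback gain of a large sparse linear system is a candidate application of quantum computers. For $n$ states, $m$ inputs and error $\varepsilon$, Clayton et al. gave an end-to-end quantum algorithm of cost $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$, with condition numbers suppressed. We improve this to

$$\widetilde O\big(\min\{\kappa^2mn,\ \kappa^{1.5}\sqrt m\,k/\varepsilon\}\big).$$

Here $\kappa$ bounds the norm of the Riccati solution, and $k\le mn$ is the number of entries needed to approximate the gain. No initial stabilizing policy is required. We also prove that the quantum query complexity of the problem is $\widetilde\Theta(\min\{n,\kappa^{1.5}\sqrt m\,k/\varepsilon\})$, jointly in all five parameters, whenever $k\ge2m$ and $\kappa\gtrsim\log n$. The bound $\widetilde O(\kappa^2mn)$ is attained classically, and its factor $mn$ is optimal in the worst case even for quantum algorithms. For small $k$, the quantum algorithm can be exponentially faster than every classical algorithm with the same oracles.

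## 1 Introduction

Models of power grids, fluid flows and other networked systems have many state variables, each interacting with only a few others. The linear-quadratic regulator (LQR) is the basic tool for controlling them. Its textbook solvers take cubic time in the state dimension.

Clayton, Leng, Yang, Qiao, Lin and Wu [1] designed a quantum policy gradient method for sparse LQR. Given a stabilizing policy, it outputs the optimal gain to Frobenius error $\varepsilon$ in cost $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$, times conditioning factors [1, Theorem 35]. Later works block-encode the Riccati solution directly [2–5]. These results leave open how much it must cost to output the gain, and when a quantum computer provably helps.

We address both questions through the linear operator that defines feasible trajectories. Its conditioning is controlled by the optimal cost alone, even for unstable and non-normal systems. This leads to a quantum and a classical algorithm. An embedding of quantum circuits into LQR instances gives the lower bounds.

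**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The coordinate vectors are $e_j$. The lower shift matrix of order $d$ is $Z_d=\sum_{j<d}e_{j+1}e_j^\top$. In our own results, $\widetilde O$ hides only polylogarithmic factors in $n$, $1/\varepsilon$ and the parameters $s,\chi,\kappa$ below.

### 1.1 Problem Formulation

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ with $m\le n$, and let $Q,R\succ0$. The LQR problem is

$$\min_u\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,dt\qquad\text{subject to}\quad\dot x=Ax+Bu.$$

If $(A,B)$ is stabilizable, the algebraic Riccati equation

$$A^\top P+PA+Q-PBR^{-1}B^\top P=0\tag{1}$$

has exactly one symmetric solution $P^*$ for which $A-BK^*$ is Hurwitz, where $K^*=R^{-1}B^\top P^*$. This solution is positive definite. The feedback $u=-K^*x$ is optimal, and its cost from the initial state $x$ is $x^\top P^*x$ [13].

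**Assumption 1 (Sparse access, as in [1]).** Every row and column of $A,B,Q,R$ has at most $s$ nonzero entries. Oracles, which may be queried in superposition, return the position of the $j$-th nonzero entry of a row or column, and the binary value of a specified entry.

**Assumption 2 (Normalization).** For known $\chi\ge1$ and $\kappa\ge2$,

$$\|A\|,\|B\|\le1,\qquad I\preceq Q\preceq\chi I,\qquad I\preceq R\preceq\chi I,\qquad\|P^*\|\le\kappa.$$

Assumption 2 only fixes units and names the condition numbers. Dividing $(A,B)$ by $\alpha$ and $(Q,R)$ by $\mu$ preserves $K^*$ and multiplies $P^*$ by $\alpha/\mu$.

**Problem 1.** Given a stabilizable instance and $\varepsilon\in(0,1]$, list the nonzero entries of a matrix $K$ with $\|K-K^*\|_F\le\varepsilon$.

This is Problem 1 of [1], with controllability relaxed to stabilizability.

**Definition 1.** The *gain sparsity* is the least $k\ge1$ such that $K^*$ is within Frobenius distance $\varepsilon/2$ of a matrix with at most $k$ nonzero entries.

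Every instance has $k\le mn$. Our algorithms are not told $k$.

### 1.2 Main Contributions

Table 1 compares our bounds with earlier ones.

| Method | Cost |
|---|---|
| Schur and Newton–Kleinman methods (see [1]) | $\widetilde O(n^3)$ |
| Quantum policy gradient [1] | $\widetilde O(m^{1.5}n\varepsilon^{-1.5})$ times conditioning factors |
| Riccati solver of [2], combined with Lemma 5 | $\widetilde O(\mathcal R\alpha^2\sqrt m\,k/\varepsilon)$, where $\mathcal R\alpha^2$ can be $\Omega(\kappa^3)$ |
| **Quantum algorithm (Theorem 6a)** | $\widetilde O(\kappa^{1.5}\sqrt m\,k/\varepsilon)$ |
| **Classical algorithm (Theorem 6b)** | $\widetilde O(\kappa^2mn)$ |
| **Quantum query lower bound (Theorem 7a)** | $\Omega(\min\{n,\kappa^{1.5}\sqrt m\,k/\varepsilon\})$ |
| **Worst-case output size (Theorem 7b)** | $\Omega(mn/\log^2n)$ |

*Table 1: Cost of Problem 1 for constant $s$ and $\chi$. The parameters $\mathcal R$ and $\alpha$ are described in Section 2.*

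In the convention of [1], which suppresses conditioning, the cost falls from $m^{1.5}n\varepsilon^{-1.5}$ to $\min\{mn,\sqrt m\,k/\varepsilon\}$. The first term depends only polylogarithmically on $1/\varepsilon$. For fixed $k$, the second depends only polylogarithmically on $n$.

The suppressed factors improve as well. The proof of [1, Theorem 31] carries a factor $a^{12}$, where $a\ge\operatorname{Tr}P^*$ is the cost of the initial policy under identity initial covariance. Evaluating (1) on an eigenvector of $P^*$ with eigenvalue $p$ gives $1\le2p+p^2$. Hence $a\ge(\sqrt2-1)n$ under Assumption 2. One may always take $\kappa=\max\{a,2\}$, but $\kappa$ need not grow with $n$.

The main subroutine is a Riccati solver of cost $\widetilde O(\kappa)$. It block-encodes $P^*$ with normalization $O(\kappa)$ and $K^*$ with normalization $\widetilde O(\sqrt\kappa)$ (Theorem 4).

The lower bounds show where quantum advantage occurs. For polylogarithmic $s,\chi,\kappa$, no quantum algorithm improves on the classical worst-case cost by more than a polylogarithmic factor. On some instances with sparse gains, however, the quantum cost is polylogarithmic while classical algorithms need $\Omega(n^{0.99})$ queries (Theorem 7c).

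## 2 Related Work

**Quantum Riccati solvers.** The methods of [2–5] recover $P^*$ from a spectral projector of the Hamiltonian matrix. Wang et al. [2] use $\widetilde O(\mathcal R\alpha)$ queries. Here $\alpha\ge\|P^*\|$ is the output normalization, and $\mathcal R$ measures the resolvent on a contour separating the stable and unstable spectra. They prove matching lower bounds in these parameters for particular block-encoding oracles. Dalzell and Su [3] reduce the normalization of the projector under spectral-set assumptions.

A slow mode with $A=-1/\kappa$, $B=1/\kappa$ and $Q=R=1$ has Riccati solution $(\sqrt2-1)\kappa$ and Hamiltonian eigenvalues $\pm\sqrt2/\kappa$. Thus $\mathcal R$ and $\alpha$ can both be $\Omega(\kappa)$. Our solver exploits the hypothesis $Q\succ0$ of [1], which these more general solvers do not assume.

**Quantum control and its complexity.** Huang et al. [6] estimate finite-horizon costs and controls for a fixed initial state through a state–costate linear system. BQP-completeness of Riccati and LQR value problems is proved in [2, 7]. Like Serry and Liu [7], we use Feynman's clock [22]. Our clock is designed so that a circuit of depth $\Theta(\kappa)$ appears in few entries of the gain, magnified by $\Theta(\sqrt\kappa)$. The query bound then follows from an average-case form of Ambainis's adversary argument [20].

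**Classical large-scale control.** Computing the gain row by row from trajectory problems is the adjoint-of-the-direct-adjoint method of Pralits and Luchini; see [8, 9]. Our classical algorithm shares this idea, and our contribution there is the worst-case bit complexity. Shin et al. [10] use the conditioning of the optimality system to prove spatial decay of the gain. We also use two standard tools: the implicit midpoint rule respects quadratic identities [12], and finite-horizon costs converge geometrically [11].

**Quantum linear algebra and tomography.** Projecting onto the kernel of an augmented matrix follows Dalzell's linear system solver [17]. Scaling the added columns to reduce normalization is close to the block preconditioning used in [3]. Our readout combines support finding [18] with iterative refinement [19].

## 3 Preliminaries

### 3.1 Block-Encodings

A unitary is an $(\alpha,\delta)$-*block-encoding* of a possibly rectangular matrix $X$ if $\alpha$ times a designated block of it is within $\delta$ of $X$ in spectral norm. We call $\alpha$ the normalization.

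An $s$-sparse matrix with entries bounded by $1$ has a block-encoding of normalization $s$ using $O(1)$ queries. Normalizations add under sums and multiply under products [14, Lemmas 48, 52, 53].

**Lemma 1** ([14, Theorems 30, 31, 56 and Corollary 67]). *Let $X$ be block-encoded with normalization $\alpha$, and let $0<\sigma\le\alpha$. With $O((\alpha/\sigma)\operatorname{polylog}(\alpha/(\sigma\delta)))$ uses of this encoding, each of the following can be block-encoded, with error $\delta$ relative to its normalization:*

1. *$X$, with normalization $2\sigma$, if $\|X\|\le\sigma$;*
2. *the orthogonal projector onto $\ker X$, with normalization $1$, if all nonzero singular values of $X$ are at least $\sigma$;*
3. *$X^{-c}$ for $c\in\{1/2,1\}$, with normalization $O(\sigma^{-c})$, if $X\succeq\sigma I$.*

If a column vector $\xi$ is block-encoded with normalization $\alpha$, then $\widetilde O(\alpha/\sigma)$ uses estimate $\|\xi\|$ to within $\sigma$ [15]. The same number of uses prepares $\xi/\|\xi\|$ when $\|\xi\|\ge\sigma$ [14, Theorem 27].

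A transformation of degree $d$ turns an input error $\delta$ into at most $4d\sqrt\delta$ [14, Lemma 22]. We nest a bounded number of transformations and run polynomially many circuits. Inverse-polynomial internal errors therefore change the final success probability by at most $1/100$, at polylogarithmic cost. With this understood, we treat intermediate encodings as exact.

### 3.2 Cost Model and Data Structure

*Cost* counts oracle queries, elementary gates, classical bit operations and memory accesses. The rotation angles in Lemma 1 depend only on numerical parameters and are regarded as part of the circuit description.

As in [1], the quantum algorithm has classical-write, quantum-read memory. A vector $v$ with $k$ nonzero entries can be stored in cost $\widetilde O(k)$. It can then be block-encoded with normalization $\|v\|$ in cost $\widetilde O(1)$ [16, Theorem 5.1]. Membership in a stored set can also be tested in cost $\widetilde O(1)$.

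## 4 Quantum Algorithm for the Riccati Equation

### 4.1 Representation

Put $W=Q\oplus R$ and

$$M_\pm=\begin{bmatrix}I\pm A/2&\ \pm B/2\end{bmatrix},\qquad\|M_\pm\|\le2.$$

For $v=(x,u)$, the vectors $M_-v$ and $M_+v$ are the endpoints of a unit step of the implicit midpoint rule with midpoint $x$. Completing the square with (1) gives

$$\|M_-v\|_{P^*}^2-\|M_+v\|_{P^*}^2=-2x^\top P^*(Ax+Bu)=\|v\|_W^2-\|u+K^*x\|_R^2.\tag{2}$$

This identity is exact, so the step size causes no error in the value function.

For a horizon $T$, define

$$D_0=I_T\otimes M_--Z_T\otimes M_+,\qquad D=D_0(I_T\otimes W^{-1/2}),\qquad E=e_1\otimes I_n.$$

If $y=(W^{1/2}v_j)_{j=1}^T$ and $v_0=0$, then $(Dy)_j=M_-v_j-M_+v_{j-1}$. Thus $Dy=Ez$ describes a discrete trajectory starting at $z$, and $\|y\|^2$ is its cost.

**Lemma 2 (Trajectory representation).** *For every $T\ge1$,*

$$(4\kappa)^{-2}I\preceq DD^\top\preceq16I.$$

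*Moreover, $P_T:=E^\top(DD^\top)^{-1}E$ satisfies*

$$0\preceq P^*-P_T\preceq4\kappa^2e^{-(T-1)/(4\kappa)}I.$$

The next lemma says that initial states in the range of $B$ are much cheaper to control than general ones. It saves a factor $\sqrt\kappa$ in the normalization of the gain.

**Lemma 3 (Actuated directions).** *We have $\|B^\top P^*B\|\le\beta^2$, where $\beta=8\sqrt\chi\,(\lceil\log_2\kappa\rceil+1)$.*

Both lemmas are proved in Appendix A.

### 4.2 Algorithm Complexity Analysis

Inverting $DD^\top$ would encode $P_T$ with normalization $O(\kappa^2)$. We do better by extracting $P_T$ from an orthogonal projector.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$, one can implement an $(O(\kappa),\delta)$-block-encoding of $P^*$ and an $(O(\sqrt{\chi\kappa}\log\kappa),\delta)$-block-encoding of $K^*$ in cost $\widetilde O(s\chi\kappa\operatorname{polylog}(1/\delta))$.*

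*Proof.* By Lemma 2, some $T=O(\kappa\log(\kappa/\delta))$ gives $\|P^*-P_T\|\le\delta/2$. Set

$$C=\begin{bmatrix}\dfrac{I}{\sqrt{2\kappa}}&\dfrac{B}{\sqrt2\,\beta}\end{bmatrix},\qquad G=C^\top P_TC,\qquad\widehat D=\begin{bmatrix}EC&D\end{bmatrix}.$$

Since $0\preceq P_T\preceq P^*$, Lemma 3 gives

$$\|G\|=\|P_T^{1/2}CC^\top P_T^{1/2}\|\le\frac{\|P^*\|}{2\kappa}+\frac{\|B^\top P^*B\|}{2\beta^2}\le1.$$

The orthogonal projector onto $\ker\widehat D$ is $\Pi=I-\widehat D^\top(\widehat D\widehat D^\top)^{-1}\widehat D$. By the Woodbury identity, its leading block of order $n+m$ is

$$\Pi_{11}=I-C^\top E^\top\big(DD^\top+ECC^\top E^\top\big)^{-1}EC=(I+G)^{-1}.\tag{3}$$

Lemma 1(1) encodes $A$ and $B$ with constant normalization in cost $\widetilde O(s)$. Lemma 1(3) does the same for $W^{-1/2}$ and $R^{-1}$ in cost $\widetilde O(s\chi)$. The shift $Z_T$ is an increment with an overflow flag. Hence $\widehat D$ has an encoding of constant normalization and cost $\widetilde O(s\chi)$.

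We have $\widehat D\widehat D^\top\succeq DD^\top\succeq(4\kappa)^{-2}I$. Lemma 1(2) therefore encodes $\Pi$ in cost $\widetilde O(s\chi\kappa)$. By (3), $\Pi_{11}\succeq I/2$. So polylogarithmically many uses of $\Pi$ encode $G=\Pi_{11}^{-1}-I$ with constant normalization.

The first block column of $G$ consists of $P_T/(2\kappa)$ and $B^\top P_T/(2\beta\sqrt\kappa)$. The first block gives the encoding of $P^*$. Multiplying the second by $R^{-1}$ gives the encoding of $K^*$, because $\|R^{-1}B^\top(P^*-P_T)\|\le\delta/2$. ∎

## 5 Optimal Gain Synthesis for Large-Scale Control

### 5.1 Quantum Gain Estimation

The following lemma turns an encoded vector into a classical one. Its ingredients come from [18, 19]. Appendix B proves the form needed here, in which the sparsity is unknown.

**Lemma 5 (Sparse readout).** *Let $\xi\in\mathbb R^N$ be block-encoded with normalization $\Lambda\ge\varepsilon$. Suppose $\xi$ is within $\varepsilon/2$ of a vector with at most $k$ nonzero entries, where $k\ge1$ is unknown. With probability at least $4/5$, one can output $v$ with $\|v-\xi\|\le\varepsilon$ after $O((k\Lambda/\varepsilon)\operatorname{polylog}(N\Lambda/\varepsilon))$ uses of the encoding and other operations.*

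### 5.2 End-to-End Algorithms

> **Algorithm 1: Gain synthesis by trajectory projection**
>
> **Inputs:** oracles for $A,B,Q,R$, bounds $s,\chi,\kappa$, and tolerance $\varepsilon$.
>
> **Output:** the nonzero entries of an approximate gain $K$.
>
> 1. Block-encode $K^{*\top}$ by Theorem 4.
> 2. Apply it to the second register of $m^{-1/2}\sum_{i=1}^m|i\rangle|i\rangle$. This encodes the vector of entries of $K^*$.
> 3. Read out this vector by Lemma 5.

**Theorem 6 (Main theorem).** *Under Assumptions 1 and 2:*

*(a) With probability at least $2/3$, Algorithm 1 solves Problem 1 in cost*

$$\widetilde O\big(s\chi^{1.5}\kappa^{1.5}\sqrt m\,k/\varepsilon\big).$$

*(b) A deterministic classical algorithm solves Problem 1 in cost $\widetilde O(s\chi^{0.5}\kappa^2mn)$.*

*Proof.* The encoding in Step 2 has normalization $\Lambda=O(\sqrt{m\chi\kappa}\log\kappa)$ and cost $\widetilde O(s\chi\kappa)$. Lemma 5 uses it $\widetilde O(k\Lambda/\varepsilon)$ times, which proves (a). Part (b) evaluates the formula in Lemma 2 by Chebyshev iteration and is proved in Appendix C. ∎

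**Remark 1.** The output is stabilizing as soon as $\chi\varepsilon^2<1$, whatever the value of $\kappa$. Indeed, (2) with $u=-Kx$ gives

$$-2x^\top P^*(A-BK)x\ge(1-\chi\varepsilon^2)\,x^\top(Q+K^\top RK)x.$$

Thus $x^\top P^*x$ is a Lyapunov function for the closed loop. Integrating shows that, from every initial state, $K$ costs at most $(1-\chi\varepsilon^2)^{-1}$ times the optimum.

### 5.3 Lower Bounds

The hard instances are controllable, so the lower bounds also apply to the problem as posed in [1].

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$, $1\le m\le n$, $\kappa\ge C_0\log n$ and $0<\varepsilon\le1$. Consider controllable instances with $s=10$ and $\chi=3$.*

*(a) Let $k\ge2m$. A quantum algorithm that solves Problem 1 with probability $2/3$ on all instances of gain sparsity at most $k$ needs*

$$\Omega\big(\min\{n,\ \kappa^{1.5}\sqrt m\,k/\varepsilon\}\big)$$

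*queries.*

*(b) On some instance, every valid output has $\Omega(mn/\log^2n)$ nonzero entries.*

*(c) For each fixed $\nu>0$, there is a family with $m=1$, $\varepsilon=1$ and $\kappa,k=O(\log n)$ on which bounded-error classical algorithms need $\Omega(n^{1-\nu})$ queries.*

The proof is in Appendices D and E. On the family in (c), Algorithm 1 has polylogarithmic cost. Since $O(sn)$ queries reveal the whole input, Theorems 6(a) and 7(a) give the following.

**Corollary 8.** *For constant $s\ge10$ and $\chi\ge3$, and parameters as in Theorem 7(a), the quantum query complexity of Problem 1 is*

$$\widetilde\Theta\big(\min\{n,\ \kappa^{1.5}\sqrt m\,k/\varepsilon\}\big).$$

*When the second term is the smaller one, the total cost of Algorithm 1 is also optimal up to polylogarithmic factors.*

## 6 Conclusion and Future Work

We have determined the quantum query complexity of sparse LQR, up to logarithmic factors, in terms of the dimensions, the accuracy, the norm of the Riccati solution and the size of the answer. For well-conditioned instances, the worst-case cost is $\widetilde\Theta(mn)$ both classically and quantumly. When the gain is nearly sparse, the quantum advantage in the oracle model can be exponential.

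**Limitations and Future Work.** We do not claim optimal dependence on $s$ or $\chi$, or optimality of the classical factor $\kappa^2$. Theorem 7(a) does not cover $k<2m$ or $\kappa=o(\log n)$. Once the query bound saturates at $n$, gaps remain between the upper and lower bounds on total cost. It would also be useful to identify engineering models whose gains are sparse but hard to compute classically.

# Appendices

## A LQR estimates

**Proof of Lemma 2.** The bound $\|D\|\le4$ follows from $\|M_\pm\|\le2$ and $W\succeq I$.

Write $y_j=W^{1/2}v_j$, $a_j=M_-v_j$ and $b_j=M_+v_j$, with $b_0=0$. Then $\|a_j\|,\|b_j\|\le2\|y_j\|$.

Call $v=(x,-K^*x)$ a *closed-loop vector*. For such a vector, $M_-v=(I-\frac12(A-BK^*))x$. This matrix is invertible because $A-BK^*$ is Hurwitz. Hence a closed-loop vector can be chosen with any prescribed value of $M_-v$.

*Smallest singular value.* Given $g\in\mathbb R^{nT}$, choose closed-loop vectors successively so that $a_j=b_{j-1}+g_j$. Then $Dy=g$. By (2),

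$$\|y\|^2=\sum_{j=1}^T\big(\|a_j\|_{P^*}^2-\|b_j\|_{P^*}^2\big)\le\sum_{j=1}^T\big(\|a_j\|_{P^*}^2-\|a_j-g_j\|_{P^*}^2\big)\le2\sum_{j=1}^Ta_j^\top P^*g_j\le4\kappa\|y\|\|g\|.$$

The first inequality shifts the index of $b_j$ and drops $\|b_T\|_{P^*}^2$. It follows that

$$\|g\|^2=\langle D^\top g,y\rangle\le4\kappa\|D^\top g\|\|g\|.$$

Since $g$ was arbitrary, $DD^\top\succeq(4\kappa)^{-2}I$.

*Truncation.* The minimum-norm formula gives $z^\top P_Tz=\min\{\|y\|^2:Dy=Ez\}$. Let $y$ now be the minimizer, and put $J_j=\sum_{i\ge j}\|y_i\|^2$.

Replacing $v_j,\dots,v_T$ by the closed-loop continuation with the same $a_j$ preserves feasibility. By (2), the cost of this continuation telescopes to at most $\|a_j\|_{P^*}^2$. Minimality therefore gives

$$J_j\le\|a_j\|_{P^*}^2\le4\kappa\|y_j\|^2.$$

For $j=1$ we have $a_1=z$, so $P_T\preceq P^*$. Also $J_{j+1}=J_j-\|y_j\|^2\le(1-\frac1{4\kappa})J_j$. Hence

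$$\|y_T\|^2=J_T\le\kappa e^{-(T-1)/(4\kappa)}\|z\|^2.$$

Summing (2) along the minimizer gives $\|z\|_{P^*}^2-\|b_T\|_{P^*}^2\le J_1$. Therefore $z^\top(P^*-P_T)z\le\|b_T\|_{P^*}^2\le4\kappa\|y_T\|^2$, which is the claimed bound. ∎

**Proof of Lemma 3.** Let $d=\lceil\log_2\kappa\rceil+1$, so that $d!\ge2^{d-1}\ge\kappa$. Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, for which $p_j(0)^2=2j+1$. The kernel $\phi=\sum_{j<d}p_j(0)p_j$ satisfies

$$\|\phi\|_{L^1}\le\|\phi\|_{L^2}=d,\qquad\int_0^1\phi(t)p(t)\,dt=p(0)\quad\text{whenever }\deg p<d.$$

Fix a unit vector $\xi\in\mathbb R^m$. Start from $x(0)=B\xi$, and apply $u(t)=-\phi(t)\xi$ on $[0,1]$. Variation of constants gives $\|x(t)\|\le e(1+d)\le2ed$ on this interval, and

$$x(1)=e^A\Big(I-\int_0^1\phi(t)e^{-At}\,dt\Big)B\xi.$$

The Taylor terms of $e^{-At}$ of degree below $d$ contribute exactly $I$ to the integral. The Taylor remainder has norm at most $2/d!$. Hence $\|x(1)\|\le2ed/\kappa$.

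Using the optimal feedback after time $1$, we obtain

$$\xi^\top B^\top P^*B\xi\le\chi(4e^2d^2+d^2)+\kappa(2ed/\kappa)^2\le64\chi d^2.\qquad∎$$

## B Sparse readout

**Proof of Lemma 5.** For a set $S$ of coordinates, let $\xi_S$ agree with $\xi$ on $S$ and vanish elsewhere. If $S$ is stored, a membership test encodes $\xi_S$ and $\xi_{S^c}$ with normalization $\Lambda$.

**Finding the support.** Start from $S=\emptyset$ and repeat the following round.

1. Estimate $\|\xi_{S^c}\|$ to within $0.1\varepsilon$. Stop if the estimate is at most $0.7\varepsilon$.
2. Otherwise $\|\xi_{S^c}\|\ge0.6\varepsilon$. Prepare $\xi_{S^c}/\|\xi_{S^c}\|$, measure it, and add the outcome to $S$.

There are at most $N+1$ rounds, each with $\widetilde O(\Lambda/\varepsilon)$ uses of the encoding. We make the total failure probability of these subroutines at most $0.01$. On termination, $\|\xi_{S^c}\|\le0.8\varepsilon$.

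Let $S^*$ index the $k$ largest entries of $\xi$ in absolute value. The squared norm of $\xi$ outside $S^*$ is at most $\varepsilon^2/4$. Conditionally on the past, each sample therefore lies in $S^*\setminus S$ with probability at least $1-0.25/0.36>1/4$. This event can occur at most $k$ times, so the expected number of samples before termination or failure is at most $4k$. By Markov's inequality, that number is at most $80k$ with probability at least $0.95$.

**Refining the entries.** If $S$ is empty, output zero. Otherwise we maintain a vector $v$ supported on $S$ and a bound $\|\xi_S-v\|\le r$. Initially $v=0$ and $r=\Lambda$. Each round halves $r$, and we stop when $r\le0.6\varepsilon$. The number of rounds is $J=O(\log(2\Lambda/\varepsilon))$.

In a round, store $v$. Since $\|v\|\le2\Lambda$, the difference $\xi_S-v$ has an encoding of normalization at most $3\Lambda$. By Lemma 1(1), $\widetilde O(\Lambda/r)$ uses of it prepare

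$$|0\rangle|y\rangle+|\perp\rangle,\qquad y=\frac{\xi_S-v}{2r},$$

where $|\perp\rangle$ has a nonzero ancilla register.

Let $h$ be the uniform unit vector on $S$. Controlled on a qubit in the state $|+\rangle$, prepare either the state above or $|0\rangle|h\rangle$. Measure the control in the $\pm$ basis and the other registers in the computational basis. For $i\in S$, the outcome $(\pm,0,i)$ has probability $(y_i\pm h_i)^2/4$. On this outcome set $X=\pm\sqrt{|S|}\,e_i$, and on all other outcomes set $X=0$. Then

$$\mathbb EX=y,\qquad\mathbb E\|X\|^2\le|S|.$$

By Chebyshev's inequality, the mean $\bar X$ of $320J|S|$ independent samples is within $1/4$ of $y$, except with probability $1/(20J)$. In that case $v+2r\bar X$ is within $r/2$ of $\xi_S$, and we take it as the new $v$.

The total number of uses is $\widetilde O(k\Lambda/\varepsilon)$, and the success probability is at least $0.89$. The output satisfies $\|\xi-v\|^2\le(0.8\varepsilon)^2+(0.6\varepsilon)^2=\varepsilon^2$. ∎

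## C The classical algorithm

**Proof of Theorem 6(b).** By Lemma 2, choose $T=\widetilde O(\kappa)$ with $\|P^*-P_T\|\le\varepsilon/(2\sqrt m)$. Then $R^{-1}B^\top P_T$ is within Frobenius distance $\varepsilon/2$ of $K^*$. It suffices to compute each of its $m$ transposed rows,

$$E^\top(DD^\top)^{-1}EBR^{-1}e_i,$$

to error $\varepsilon/(2\sqrt m)$.

**Inversion.** Let $N$ be symmetric with spectrum in $[a,b]$, where $b\ge2a>0$. Write $N=\frac{a+b}2I-\frac{b-a}2X$, so that $\|X\|\le1$. The Poisson kernel identity gives

$$N^{-1}=\frac1{\sqrt{ab}}\Big(I+2\sum_{j\ge1}\rho^j\,\mathsf T_j(X)\Big),\qquad\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},$$

where $\mathsf T_j$ are the Chebyshev polynomials. Keeping $\widetilde O(\sqrt{b/a})$ terms gives any inverse-polynomial error. The recurrence $\mathsf T_{j+1}=2X\mathsf T_j-\mathsf T_{j-1}$ applies each further term to a vector with one product by $N$.

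**Operation count.** Taking $[a,b]=[1,2\chi]$, we apply $W^{-1}$ or $R^{-1}$ in $\widetilde O(s\sqrt\chi\,n)$ operations. One product by

$$DD^\top=D_0(I_T\otimes W^{-1})D_0^\top$$

therefore takes $\widetilde O(s\sqrt\chi\,nT)$ operations. By Lemma 2, its inverse needs $\widetilde O(\kappa)$ such products. For $m$ rows, the total is $\widetilde O(s\sqrt\chi\,\kappa^2mn)$.

**Precision.** An error introduced at step $i$ of the recurrence reaches step $j$ multiplied by $\mathsf U_{j-i}(X)$. This Chebyshev polynomial of the second kind has norm at most $j-i+1$. So errors of size $\eta$ per step accumulate to at most $j^2\eta$ at step $j$. This covers both rounding and the inexact inner inversions.

There are only two nested levels, and all exact intermediate vectors have polynomially bounded norm. Fixed-point numbers with $O(\log(ns\chi\kappa/\varepsilon))$ bits therefore suffice. ∎

## D Embedding circuits into the optimal gain

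Fix $c=4^{-12}$. Let $L$ be a power of four, and put $\tau=L/c$. On $\mathbb R^\tau$, define

$$\Gamma=Z_\tau-Z_\tau^\top-\frac1\tau I-c\,e_1e_1^\top,\qquad F=\sum_{j>L}e_je_j^\top,\qquad w=\frac2\tau\int_0^\infty e^{\Gamma^\top t}Fe^{\Gamma t}e_1\,dt.$$

The matrix $\Gamma$ describes a weakly damped wave. A wave started at the first site spends almost all its lifetime beyond site $L$. The adjoint evolution then refocuses it on the first site, as the next lemma shows.

**Lemma 9 (Refocusing).** *We have $\|w-e_1\|\le1/100$.*

*Proof.* Since $\Gamma+\Gamma^\top\preceq-\frac2\tau I$, we have $\|e^{\Gamma t}\|\le e^{-t/\tau}$ and hence $\|w\|\le1$. Put $x(t)=e^{\Gamma t}e_1$. We first show that

$$\int_0^\infty x_j(t)^2\,dt\le82\qquad(1\le j\le\tau).\tag{4}$$

Let $z=1/\tau+i\omega$. The Fourier transform $\hat x=(i\omega-\Gamma)^{-1}e_1$ is the unique solution of

$$z\hat x_j-\hat x_{j-1}+\hat x_{j+1}=(1-c\hat x_1)\delta_{j1},\qquad\hat x_0=\hat x_{\tau+1}=0.$$

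The two roots of $\zeta^{-1}-\zeta=z$ have product $-1$. Choose one with $r=|\zeta|\le1$. Taking real parts gives $r^{-1}-r\ge1/\tau$. Hence $r^2\le(1+1/\tau)^{-1}$, and so $r^{2\tau}\le1/2$. Taking absolute values gives $r\le2/|\omega|$.

The sequence

$$g_j=\zeta^j\big(1-(-\zeta^2)^{\tau+1-j}\big)$$

is a linear combination of $\zeta^j$ and $(-1/\zeta)^j$. It satisfies $zg_j-g_{j-1}+g_{j+1}=0$ and $g_{\tau+1}=0$. Therefore $\hat x_j=g_j/(g_0+cg_1)$ for $1\le j\le\tau$.

We have $|g_0|\ge1/2$, and $|g_j|\le2r$ for $1\le j\le\tau$. Thus $|\hat x_j|\le8\min\{1,2/|\omega|\}$. Plancherel's theorem bounds the integral in (4) by $256/\pi<82$.

Integrating $\frac d{dt}\|x\|^2$ gives $1=\frac2\tau\int\|x\|^2+2c\int x_1^2$. Together with (4), this yields

$$w_1=\frac2\tau\int_0^\infty\|Fx\|^2\,dt\ge1-164c-\frac{164L}\tau=1-328c.$$

Hence $\|w-e_1\|^2\le2-2w_1\le656c<10^{-4}$. ∎

A *gate* is an orthogonal $d\times d$ matrix with entries in $\{0,\pm\frac12,\pm1\}$. Every gate is $4$-sparse. Diagonal sign matrices are gates. If $d$ is a power of four, the Hadamard transform on $\mathbb R^d$ is a product of $\log_4d$ gates.

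**Lemma 10 (Embedding).** *Let $V=U_L\cdots U_1$ be a product of gates. Let $E_{\rm in}\in\mathbb R^{d\times m'}$ and $E_{\rm out}\in\mathbb R^{d\times q}$ each consist of distinct columns of $I_d$, with $E_{\rm in}$ starting with the first column. Put $Y=E_{\rm in}^\top V^\top E_{\rm out}$. Let $\theta\le\sqrt L/2$ be an integer power of two, and let $\delta>0$.*

*For $n\ge2\tau d$ and $m'\le m\le n$, there is a controllable instance satisfying Assumptions 1 and 2 with $s=10$, $\chi=3$ and $\|P^*\|\le9\tau$, such that $\|K^*-K^\circ\|_F\le\delta$. Here $K^\circ$ is the matrix*

$$\begin{bmatrix}\sqrt L\,e_1^\top\otimes E_{\rm in}^\top&\quad\theta\,w^\top\otimes Y\end{bmatrix}\tag{5}$$

*padded with zeros.*

*Only $A$ depends on the gates. Each of its entries depends on at most one gate entry. Its sparsity pattern depends only on the sparsity patterns of the gates.*

*Proof.* **Construction.** Set $U_j=I$ for $j>L$, and define

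$$S=\sum_{j<\tau}\big(e_{j+1}e_j^\top\otimes U_j-e_je_{j+1}^\top\otimes U_j^\top\big),\qquad\Pi_1=e_1e_1^\top\otimes E_{\rm in}E_{\rm in}^\top.$$

Let

$$A_1=S-\frac I\tau+c\Pi_1,\qquad A_2=\Gamma\otimes I_q,\qquad B_1=\frac{2\sqrt L}\tau e_1\otimes E_{\rm in},\qquad Q_{12}=\frac\theta{\sqrt L}F\otimes E_{\rm out}.$$

Consider first the system

$$A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad Q=\begin{bmatrix}I&Q_{12}\\Q_{12}^\top&I\end{bmatrix},\qquad R=I.$$

It is $9$-sparse, with $\|A\|\le3$, $\|B\|\le1$ and $\frac12I\preceq Q\preceq\frac32I$.

**Solving the Riccati equation.** We have $\frac\tau2B_1B_1^\top=2c\Pi_1$, and $S$ is skew-symmetric. Hence $P_{11}=\frac\tau2I$ solves the $(1,1)$ block of (1). Put

$$A_c=A_1-B_1B_1^\top P_{11}=S-\frac I\tau-c\Pi_1.$$

The remaining blocks of (1) are

$$A_c^\top P_{12}+P_{12}A_2+Q_{12}=0,\qquad A_2^\top P_{22}+P_{22}A_2+I-P_{12}^\top B_1B_1^\top P_{12}=0.$$

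The symmetric parts of $A_c$ and $A_2$ are at most $-I/\tau$. Both equations therefore have unique solutions, and

$$P_{12}=\int_0^\infty e^{A_c^\top t}Q_{12}e^{A_2t}\,dt,\qquad P_{22}\preceq\frac\tau2I.$$

The resulting closed-loop matrix is block triangular, with diagonal blocks $A_c$ and $A_2$. So this solution is $P^*$. It is positive definite and its diagonal blocks are at most $\frac\tau2I$, which gives $\|P^*\|\le\tau$.

**Computing the gain.** Let $\mathcal V=\sum_je_je_j^\top\otimes U_{j-1}\cdots U_1$. Then

$$A_c\mathcal V(I\otimes E_{\rm in})=\mathcal V(\Gamma\otimes E_{\rm in}),\qquad\mathcal V^\top(F\otimes E_{\rm out})=F\otimes V^\top E_{\rm out}.$$

The first identity gives $e^{A_ct}B_1=\frac{2\sqrt L}\tau\mathcal V(e^{\Gamma t}e_1\otimes E_{\rm in})$. With the second, we get

$$B_1^\top P_{12}=\frac{2\theta}\tau\Big(\int_0^\infty e_1^\top e^{\Gamma^\top t}Fe^{\Gamma t}\,dt\Big)\otimes Y=\theta\,w^\top\otimes Y.$$

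Also $B_1^\top P_{11}=\sqrt L\,e_1^\top\otimes E_{\rm in}^\top$. Thus the optimal gain is exactly (5).

**Padding and scaling.** Add decoupled states with dynamics $\dot x=-x$ and unit cost until there are $n$ states. Add zero columns to $B$, with unit cost, until there are $m$ inputs. Then replace $(A,B,Q,R)$ by $(A/4,B/4,2Q,2R)$. The gain is now $K^\circ$. Assumption 2 holds with $\chi=3$ and $\kappa=8\tau$, and $\|A\|\le3/4$.

**Controllability.** Replace $A$ by $A'=A+\eta Z_n$, where $\eta\le1/(64\tau)$ is a power of two. The result is $10$-sparse and has norm at most $1$.

All entries of $A$ are multiples of $1/(4\tau)$, so $A/\eta$ has even integer entries. Thus no nonzero entry is cancelled, and $A'/\eta\equiv Z_n\pmod2$. The integer matrix with columns $(A'/\eta)^je_1$, for $0\le j<n$, is congruent to $I$ modulo $2$ and is therefore nonsingular. The first column of $B$ is a nonzero multiple of $e_1$, so $(A',B)$ is controllable.

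It remains to bound the change in the gain. The two trajectory operators satisfy $\|D'-D\|\le\eta$. With $\rho=32\tau\eta\le1/2$, Lemma 2 for the unperturbed instance gives

$$(1-\rho)^2DD^\top\preceq D'D'^\top\preceq(1+\rho)^2DD^\top.$$

Invert, compress by $E$, and let $T\to\infty$. Lemma 2 applies to each instance with its own finite $\kappa$. The perturbed Riccati solution $P'$ therefore satisfies

$$(1+\rho)^{-2}P^*\preceq P'\preceq(1-\rho)^{-2}P^*.$$

Thus $\|P'-P^*\|=O(\tau^2\eta)$. Taking $\eta$ of order $\min\{1,\delta\}/(\tau^2\sqrt m)$, with a sufficiently small constant, proves the lemma. This choice does not depend on the gates, and all entries have logarithmically many bits. ∎

## E Proof of Theorem 7

### E.1 The quantum query bound

**Parameters.** Choose powers of four $L,m',r\ge1$ and $N\ge4$ such that

$$2\log_2n\le L\le\frac{c\kappa}9,\qquad m'\le m,\qquad r\le\frac k{2m},\qquad N\le\frac{\sqrt{Lm'}}{20\varepsilon},\qquad\frac{2Lm'rN}c\le n.$$

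For large $C_0$, such a choice exists: take $m'=r=1$, $N=4$, and the least power of four $L\ge\max\{2\log_2n,6400\}$.

Fix a choice in which no parameter can be multiplied by four. If the last constraint prevents an increase, then $Lm'rN=\Omega(n)$. Otherwise every parameter is within a factor four of its own upper bound. In both cases,

$$Lm'rN=\Omega\big(\min\{n,\ \kappa^{1.5}\sqrt m\,k/\varepsilon\}\big).\tag{6}$$

**The hidden input.** Put $\ell=L/2$ and $q=m'r$. The input consists of signs $\sigma_{iabt}$, where $0\le i<m'$, $0\le a<r$, $0\le b<N$ and $1\le t\le\ell$. The pairs $(i,a)$ divide the signs into $q$ blocks. In each block we promise that

$$\sum_b\prod_t\sigma_{iabt}=2v_{ia},\qquad v_{ia}\in\{0,1\}.$$

On the space with basis $|i,a,b\rangle$, of dimension $d=m'rN$, consider the following circuit.

1. Apply Hadamard transforms to the registers $a$ and $b$.
2. For $t=1,\dots,\ell$, apply the diagonal gate with entries $\sigma_{iabt}$.
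3. Apply a Hadamard transform to the register $b$.

The transforms use at most $\log_2(rN)\le L/2$ gates. Pad the circuit with identities to length $L$.

Let $E_{\rm in}$ select the vectors $|i,0,0\rangle$, and let $E_{\rm out}$ select the vectors $|i,a,0\rangle$. Then

$$Y_{i,(i',a)}=\delta_{ii'}\,\frac{2v_{ia}}{N\sqrt r}.$$

Choose the power of two $\theta$ for which $\Delta:=2\theta\sqrt{m'}/N$ lies in $(10\varepsilon,20\varepsilon]$. The bound on $N$ ensures $\theta\le\sqrt L/2$. Apply Lemma 10 with $\delta=\varepsilon/4$. The resulting instance has $\|P^*\|\le9\tau\le\kappa$.

**Sparsity and decoding.** Let $\bar K$ be $K^\circ$ with $w$ replaced by $e_1$. Since $\theta\|Y\|_F\le\Delta$, Lemma 9 gives

$$\|K^*-\bar K\|_F\le\frac\varepsilon4+\frac\Delta{100}\le\frac\varepsilon2.$$

The matrix $\bar K$ has at most $m'+m'r\le k$ nonzero entries. So the gain sparsity is at most $k$.

At $q$ known positions, the entries of $\bar K$ equal $v_{ia}\Delta/\sqrt q$. A valid output is within $1.5\varepsilon$ of $\bar K$. Rounding one of these entries gives the wrong bit only if its error exceeds $5\varepsilon/\sqrt q$. This happens at no more than $0.09q$ positions.

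An algorithm for Problem 1 therefore yields guesses for the bits $v_{ia}$. On every input, their error probability averaged over the blocks is at most $1/3+0.09<0.43$.

**The adversary argument.** Let $X_0$ and $X_1$ be the sets of sign assignments to one block with $v=0$ and $v=1$. Join an element of $X_0$ to an element of $X_1$ when they differ in exactly one sign. This bipartite graph has degree $N\ell/2$ on $X_0$ and degree $(N/2+1)\ell$ on $X_1$. Let $\mu$ be the equal mixture of the uniform distributions on $X_0$ and $X_1$.

Draw a pair of inputs $(\sigma,\sigma')$ as follows. Choose a uniform block $j$. Fill that block with the two ends of a uniform edge, in random order. Fill every other block independently from $\mu$, identically in both inputs.

By biregularity, each of $\sigma$ and $\sigma'$ has law $\mu^{\otimes q}$ and is independent of $j$. Let $p$ be the position at which they differ. Given either input, each value of $p$ has probability at most $2/(qN\ell)$.

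Defer all measurements, and let $\psi_\sigma$ be the current state of the algorithm on input $\sigma$. The quantity $\Phi=\mathbb E\langle\psi_\sigma|\psi_{\sigma'}\rangle$ starts at $1$. By Lemma 10, only queries to entry values of $A$ can change it.

Let $\Pi_p$ project onto queries to the entries that depend on sign $p$. These projectors are mutually orthogonal. The two oracles commute with $\Pi_p$ and agree on its orthogonal complement. One query therefore changes $\Phi$ by at most

$$2\,\mathbb E\big[\|\Pi_p\psi_\sigma\|\,\|\Pi_p\psi_{\sigma'}\|\big]\le\mathbb E\|\Pi_p\psi_\sigma\|^2+\mathbb E\|\Pi_p\psi_{\sigma'}\|^2\le\frac4{qN\ell}.$$

At the end, let $\lambda$ and $\lambda'$ be the probabilities of guessing bit $j$ incorrectly on $\sigma$ and $\sigma'$. The correct values differ, so

$$|\langle\psi_\sigma|\psi_{\sigma'}\rangle|\le\sqrt{\lambda(1-\lambda')}+\sqrt{(1-\lambda)\lambda'}.$$

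Both $\lambda$ and $\lambda'$ have the same mean $\bar\lambda\le0.43$. Cauchy–Schwarz gives $|\Phi|\le2\sqrt{\bar\lambda(1-\bar\lambda)}<0.991$.

The algorithm must therefore make $\Omega(qN\ell)=\Omega(Lm'rN)$ queries. By (6), this proves (a). ∎

### E.2 The output size

Let $L$ be the least power of four with $L\ge\max\{\log_2n,64\}$. Then $9\tau\le\kappa$ for large $C_0$. Let $d$ be the largest power of four with $2\tau d\le n$, so that $d=\Theta(n/\log n)$.

Apply Lemma 10 to the Hadamard transform on $\mathbb R^d$, padded with identities. Take $m'=\min\{m,d\}$, $E_{\rm out}=I$, $\theta=4$ and $\delta=1$. By Lemma 9, $K^\circ$ has $m'd$ entries of magnitude $4w_1/\sqrt d\ge3/\sqrt d$.

A valid output $K$ satisfies $\|K-K^\circ\|_F\le2$. If it vanished at half of these positions, its squared distance from $K^\circ$ would be at least $9m'/2>4$. So it has at least $m'd/2$ nonzero entries. Since $m'\ge md/n$, this number is $\Omega(mn/\log^2n)$, which proves (b). ∎

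### E.3 The classical query bound

We use the following theorem of Bansal and Sinha [21]. Fix $t\ge2$. Let $H$ be the Hadamard transform on $\mathbb R^d$, and let $\Sigma_1,\dots,\Sigma_t$ be diagonal sign matrices. Put

$$\varphi=\langle0|H\Sigma_tH\cdots H\Sigma_1H|0\rangle.$$

Distinguishing $\varphi\ge2^{-5t}$ from $|\varphi|\le2^{-5t}/2$ with bounded error requires $\widetilde\Omega(d^{1-1/t})$ classical queries to the signs.

Fix $t>\max\{1,1/\nu\}$. Let $L$ be the least power of four with $L\ge(t+1)\log_2n$. Let $d$ be the largest power of four with $2\tau d\le n$. The circuit defining $\varphi$ has at most $L$ gates, and we pad it to length $L$.

Apply Lemma 10 with $m=1$, $E_{\rm in}=E_{\rm out}=|0\rangle$, $\theta=\sqrt L/2$ and $\delta=1/2$. The matrix $K^\circ$ has at most $\tau+1$ nonzero entries. Hence $\kappa,k=O(\log n)$ at $\varepsilon=1$.

One known entry of $K^\circ$ equals $\theta w_1\varphi$, and $w_1$ does not depend on the signs. A valid output thus determines $\varphi$ to within $1.5/(\theta w_1)$. This error tends to zero as $n$ grows, so it is eventually below $2^{-5t}/4$ and the two cases can be distinguished.

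Each query to the LQR instance can be answered with at most one query to the signs. Any classical algorithm therefore needs $\widetilde\Omega(n^{1-1/t})=\Omega(n^{1-\nu})$ queries, which proves (c). ∎
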